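# Learning to Beat Exhaustive Search: Exact Structured Prediction with Arbitrary Fixed Constraints and Bounded-Precision Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A deployed structured predictor solves the same constrained problem many times with different costs. We prove that it can learn to be exponentially faster than exhaustive search while remaining exact. The constraints may be arbitrary but must stay fixed. There are $K$ variables with a constant number $n$ of labels, and each input assigns bounded integer costs to the labels.

For costs of constant size, any $\varepsilon>0$, and any $s$ between a polynomial in $K$ and $2^{\gamma K}$ (where $\gamma>0$ is a small constant), we give a deterministic learner that answers every input in $O(n^K/s)$ steps. Apart from these steps, it makes at most $s^{1+\varepsilon}$ calls to a black-box solver over its lifetime, and it stores $O(s^{1+\varepsilon})$ words. The input sequence may be adversarial. We show that $\Omega(s/K)$ calls are necessary when the constraints are a black box. For $B$-bit costs with $B\le K^{1/4}$, the speedup reaches $2^{\Omega(K/(B\log 2B)^2)}$. For real costs, we prove a corresponding saving in model evaluations, though not in running time.

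## 1 Introduction

Structured prediction assigns labels to many variables that constrain each other. When the constraints have no special form, no exact method is known to be exponentially faster than trying every assignment. But a trained predictor faces a long stream of problems in which the constraints stay the same and only the costs change.

Pan and Srikumar (2018) conjectured that a learner who watches a black-box solver on such a stream can become faster with no loss of accuracy. They trained a heuristic for beam search and supported the conjecture with experiments. Their theory is conditional. A suitable heuristic is shown to exist when there is no duality gap, and the mistake bound assumes that a linear heuristic separates good search nodes from bad ones by a margin.

The question we address is: *Is speedup learning possible for every set of constraints and every input sequence, and how many solver calls does a given speedup require?*

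We answer it for costs of bounded precision, taking exhaustive search as the baseline. Each answer of the solver proves an inequality that all structures satisfy. Our learner stores these inequalities and uses them as an admissible heuristic. When its search runs too long, it calls the solver and stores one more. The main work is to show that this cannot happen often, even though the heuristic must prune large sets of structures at once to repay the time spent computing it.

In summary, for fixed constraints, a constant number of labels and small integer costs, we show that an $s$-fold speedup costs at most $s^{1+\varepsilon}$ solver calls, for $s$ up to a small exponential in the number of variables (Theorem 1). An exponential speedup remains available at any fixed precision (Theorem 2). The exponent 1 in the first result is optimal for black-box constraints (Theorem 3). If only evaluations of the model are counted, a similar trade-off holds for real costs and for dynamic programs (Theorem 4).

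## 2 Notation and Preliminaries

A structure is a tuple $y=(y^1,\dots,y^K)\in[n]^K$, with $K,n\ge2$. For example, the variables may be the types of a fixed number of entities and of the relations between them.

An input supplies a *table* $c$, in which $c^k_i$ is the cost of giving label $i$ to variable $k$. We write $c(y)=\sum_k c^k_{y^k}$. The rest of the model is a fixed function $\theta:[n]^K\to\mathbb Z\cup\{\infty\}$, not identically $\infty$. Prediction means finding a structure that attains

$$f_c=\min_y\; c(y)+\theta(y).\tag{1}$$

For an integer linear program (ILP), $\theta$ is $0$ on feasible structures and $\infty$ elsewhere. Finite values of $\theta$ can express pairwise or higher-order scores that do not depend on the input.

Adding a constant to a row of $c$ does not change the prediction, so **every table in this paper has $c^k_1=0$ for all $k$**. Input tables have integer entries of absolute value at most $W$, where $W\ge1$. Let $R\ge KW$ be a known integer that bounds $|c(y)+\theta(y)|$ whenever it is finite. For an ILP, we may take $R=KW$.

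We write $\|\cdot\|$ and $\|\cdot\|_1$ for the Euclidean and $\ell_1$ norms of a table viewed as a vector, and $c_J$ for the rows of $c$ in a set $J$. The uniform distribution on $[n]^K$ is $\mu$, and $\log$ is to base 2. Except in §4.1, $O(\cdot)$ and $\Omega(\cdot)$ hide factors that depend on $n$.

### 2.1 Black-box Access to the Model

The learner may *evaluate* $\theta$ at a structure. It may also call **Solve**, which returns a minimizer of Eq. (1) for any real table. A *step* is one evaluation or one elementary operation on words of $O(K+\log R)$ bits. Solver calls are counted separately.

Without the solver, a single input can require $\Omega(n^K)$ evaluations. Seeing the constraints is not expected to help much. For $n=2$, the strong exponential time hypothesis (Impagliazzo and Paturi, 2001) rules out solving general ILPs in time $(2-\delta)^K$ times a polynomial, for any $\delta>0$.

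### 2.2 Inference as Search

Fix a block size $m\le K/2$, and fix $b=\lfloor K/m\rfloor$ disjoint *blocks* of $m$ variables. Each block $J$ defines its own search space. A *node* $v$ is an assignment to the variables outside $J$, and nodes are ordered lexicographically. The path cost of $v$ is

$$g_c(v)=\sum_{k\notin J}c^k_{v^k}.$$

To *expand* $v$ is to compute $c(y)+\theta(y)$ for all $n^m$ completions $y$ of $v$.

## 3 Speeding up Search with Past Predictions

Expanding every node amounts to exhaustive search. To skip a node safely, we need a lower bound on the costs of its completions.

### 3.1 Heuristics from Solved Inputs

Fix a block $J$. For an input $c$, let $v_c$ be the first node that has an optimal completion. Costs are integers, so every completion of a node $v$ costs at least

$$\ell_c(v)=\begin{cases}f_c+1&\text{if $v$ precedes $v_c$,}\\ f_c&\text{otherwise.}\end{cases}$$

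One solver call finds $f_c$ and $v_c$. It suffices to add $(i-1)n^{-j}$ to the cost of label $i$ of the $j$-th variable outside $J$. The *record* of $c$ consists of $c$, $f_c$, and the node $v_c$ for each block. It takes $O(K^2)$ words.

Given a cache of records and a new input $c$, define

$$h_c(v)=\max_{c'\text{ in the cache}}\Big[\ell_{c'}(v)-g_{c'}(v)+\sum_{k\in J}\min_i\,(c^k_i-c'^k_i)\Big],\tag{2}$$

with $h_c=-\infty$ for an empty cache. For any completion $y$ of $v$, we have

$$c(y)+\theta(y)=\big[c'(y)+\theta(y)\big]+(c-c')(y)\ \ge\ \ell_{c'}(v)+(c-c')(y).$$

Hence every completion costs at least $g_c(v)+h_c(v)$, and the heuristic is admissible. Each term of Eq. (2) is a Lagrangian bound, with multiplier one on the inequality learned from $c'$.

Consulting $r$ records takes time proportional to $r$. For an $s$-fold speedup, each node must therefore stand for about $rs$ structures, and one record must rule out all of them together. We show next that this requirement loses very little.

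## 4 Learning the Speedup Heuristic

Algorithm 1 runs an iterative deepening search for each block, with a budget controlled by a parameter $\sigma\ge1$. An input on which every block exhausts its budget is a *mistake*. A mistake costs at most $K$ solver calls, but it never causes a wrong output.

> **Algorithm 1.** Speedup learning with parameters $m$ and $\sigma$.
>
> 1. Start with an empty cache.
> 2. For each input $c$:
>    1. For each block $J$, loop over $\beta=-R,\dots,R$ and, for each $\beta$, over the nodes $v$ in order:
>       - If $g_c(v)+h_c(v)\le\beta$, expand $v$.
>       - If the expansion finds a structure of cost at most $\beta$, output it and go to the next input.
>       - After $\lceil(2R+1)n^{K-m}/\sigma\rceil$ unsuccessful expansions, abandon $J$.
>    2. If every block is abandoned, obtain the record of $c$ from **Solve**, add it to the cache, and output the solver's structure.

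The algorithm is exact. No expansion can succeed before the pair $(\beta,v)=(f_c,v_c)$, and by admissibility this pair is expanded if it is reached.

With $r$ records in the cache, an input takes $O\big(RK^2\big((r+1)n^{K-m}+n^K/\sigma+n^m\big)\big)$ steps. Since $K\le R$ and $m\le K/2$, this is

$$O(R^3n^K/\sigma)\qquad\text{whenever }(r+1)\sigma\le n^m.\tag{3}$$

**Mistake bound.** It remains to bound $r$. The next two theorems hold for every $\theta$ and every input sequence, including sequences chosen adaptively.

**Theorem 1 (Speedup mistake bound).** *For every $n$ and $\varepsilon\in(0,1]$ there is a $\gamma>0$ with the following property. If*

$$R^{1/\gamma}\le s\le 2^{\gamma K/W^4},$$

*then Algorithm 1, with suitable parameters, makes at most $s^{1+\varepsilon}$ solver calls in total, stores $O(s^{1+\varepsilon})$ words, and takes $O(n^K/s)$ steps on each input.*

The range of $s$ shrinks quickly as $W$ grows. If we allow more solver calls for a given speedup, the dependence is only on the number of bits.

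**Theorem 2 (Costs with $B$ bits).** *For every $n$ there is a $\gamma>0$ with the following property. Let $B\ge1$, and suppose that*

$$W\le2^B,\qquad 0<\eta\le\frac{\gamma}{B\log 2B},\qquad R^3\le2^{\eta^2K}.$$

*Then Algorithm 1, with suitable parameters, makes at most $2^{\eta K}$ solver calls in total, stores $O(2^{\eta K})$ words, and takes $O(n^K/2^{\eta^2K})$ steps on each input.*

For an ILP with $K$ large and $B\le K^{1/4}$, the largest allowed $\eta$ satisfies the condition on $R$. This gives the speedup stated in the abstract.

Neither theorem needs a fast solver. If exhaustive search plays the role of **Solve**, Theorem 1 answers $T$ inputs in $O\big((Ks^{1+\varepsilon}+T/s)\,n^K\big)$ steps altogether.

The number of calls in Theorem 1 cannot be reduced much, even with free preprocessing.

**Theorem 3 (Lower bound).** *Let $12\le s\le n^K$. Consider a deterministic algorithm that is exact for every $\theta$ with values in $\{0,\infty\}$ and every input sequence with $W=1$. Suppose it starts with $M$ bits that may depend arbitrarily on $\theta$, makes at most $r$ solver calls in total, and makes at most $n^K/s$ evaluations per input. Then $M+rK\log n\ge s/(12n)$.*

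*Proofs.* The three theorems are proved in the supplementary material. The idea behind the upper bounds is the following. Each mistake owns a $1/\sigma$ fraction of all structures, on which its inequality is nearly as strong as every earlier one. These sets may overlap heavily. We push each set slightly toward the labels that its own table prefers. The push barely changes its measure, but it makes the sets of distant tables almost disjoint. Nearby tables almost agree on some block and can be counted directly.

### 4.1 Avoiding Evaluating the Model

When model scores are expensive, it is natural to count only how many are read. In that measure, we need no assumption on precision, and the baseline need not be exhaustive search.

Let $\theta$ now be a fixed array of $N$ entries in $\mathbb R\cup\{\infty\}$. A *query* names a set of entries, at least one of them finite, and a real offset $a_e$ for each. Its answer is the first named entry $e$ that minimizes $\theta_e+a_e$, together with $\theta_e$. A *decoder* is a deterministic algorithm that sees $\theta$ only through at most $q$ queries per input. A *run* is an input together with the answers it receives.

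**Theorem 4.** *Given $r\ge1$ stored runs, any decoder can be simulated exactly, with the following bounds on the number of entries of $\theta$ that are read.*

*(a) If the stored inputs and the new input are i.i.d., the expected number is at most $q+N/(r+1)$.*

*(b) If the set of possible inputs is finite, some choice of at most $r$ runs makes the number at most $q+32N/r$ on every input.*

Eq. (1) is the case $q=1$, $N=n^K$. One step of the Viterbi algorithm has $q=n$ and $N=n^2$, and its run takes $O(n)$ words. So for word-sized costs, $O(n^{3/2})$ stored words suffice to perform every such step while reading $O(n^{3/2})$ transition scores. Theorem 4 does not bound arithmetic, or the time needed to choose the runs in (b).

## 5 Discussion and Related Work

Our question, and the plan of learning a Lagrangian heuristic from a solver, come from Pan and Srikumar (2018). Amortized inference (Srikumar et al., 2012; Kundu et al., 2013) gives conditions under which a stored solution can be reused. We use stored optimal values instead, so the learner benefits even if no output ever repeats. Learned pruning (Alabi et al., 2019), learned duals (Dinitz et al., 2021) and data-driven reductions of linear programs (Ye and Bennouna, 2026) give gains that depend on regularities in the inputs.

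The parts of Algorithm 1 are familiar. Adaptive A* (Koenig and Likhachev, 2005) obtains a heuristic by subtracting path costs from an earlier optimal value, and the search is iterative deepening (Korf, 1985). Korf (1997) proposed, for pattern databases, that search time is roughly the size of the state space divided by the memory. Theorems 1 and 3 establish a law of this form in our setting.

The closest worst-case result is that of Larsen and Williams (2017), who also learn from slow queries by storing regions proved empty. Applied to the feasibility matrix of an ILP, in the form given by Backurs and Tzamos (2017), their algorithm handles real costs. It stores the whole matrix and gives a speedup of $2^{\Omega(\sqrt K)}$.

The other exact methods we know for arbitrary feasible sets also have large memory requirements. Tabulating the best completion of every node for every possible $c_J$ takes at least $n^K$ entries. Search methods for logarithmic dimension (Alman and Williams, 2015; Chan, 2017) work with the explicit point set. Linear decision trees for ILPs have polynomial depth, but they need a leaf for every vertex of the feasible polytope (Guyard et al., 2026). Our memory is nearly linear in the speedup, whatever the size of the feasible set.

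The pushing argument is a discrete counterpart of the displacement along normals that Dudley (1974) used to approximate convex bodies. We also use ball growing (Awerbuch, 1985), recentering on clusters (Andoni and Razenshteyn, 2015), and an encoding argument in the style of Yao (1990).

Theorem 4 combines lazy evaluation (Dellin and Srinivasa, 2016), backwards analysis (Seidel, 1993) and a theorem on committee selection (Jiang et al., 2020). A bound of $\tilde O(n^{3/2})$ reads was known for Boolean matrix-vector products (Chakraborty et al., 2018). Hu and Polak (2024) obtained subquadratic bounds for several other products, not including the general min-plus product of a Viterbi step.

## 6 Conclusions

We showed that, for fixed constraints, a constant number of labels and costs of fixed precision, learning always makes exact inference exponentially faster than exhaustive search. For small costs, we determined the exponent in the trade-off between solver calls and speedup.

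The results are asymptotic, and the constants $\gamma$ in our proofs are very small. They do not show that the learner beats an industrial solver on instances where that solver is already fast. We leave open whether an exponential saving in steps, with comparably small memory, is possible for real costs.

---

# Supplementary Material

## A Two Lemmas

Both mistake bounds follow from two lemmas. The first describes what a mistake implies, and the second limits how often this can occur.

For a mistake $c$ and a block $J$, let $A_J(c)$ be the set of all completions of the nodes $v$ with

$$g_c(v)+h_c(v)<\ell_c(v).$$

Here $h_c$ uses the cache as it was when $c$ arrived.

**Lemma 1.** *Let $c$ be a mistake and $J$ a block.*

*(a) $\mu(A_J(c))\ge1/\sigma$.*

*(b) If $c'$ is an earlier mistake with $f_{c'}=f_c$, then $c(y)\le c'(y)+\|(c-c')_J\|_1$ for all $y\in A_J(c)$.*

*(c) Among mistakes with the same optimal value and the same rows in $J$, each structure lies in at most $2R+2$ of the sets $A_J(\cdot)$. No table is a mistake twice.*

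*Proof.* An unsuccessful expansion occurs at a pair $(\beta,v)$ that precedes $(f_c,v_c)$. It therefore satisfies $g_c(v)+h_c(v)\le\beta<\ell_c(v)$. Each node is expanded at most $2R+1$ times, so at least $n^{K-m}/\sigma$ distinct nodes have this property. This proves (a).

Now let $c'$ be an earlier mistake, and let $y\in A_J(c)$ be a completion of $v$. By Eq. (2) and integrality,

$$\ell_c(v)-g_c(v)\ \ge\ 1+\ell_{c'}(v)-g_{c'}(v)+\sum_{k\in J}\min_i\,(c^k_i-c'^k_i).\tag{4}$$

Write $\Delta=c-c'$. If $f_c=f_{c'}$, then $\ell_c(v)\le1+\ell_{c'}(v)$, and Eq. (4) gives

$$c(y)-c'(y)\le\sum_{k\in J}\big(\Delta^k_{y^k}-\min_i\Delta^k_i\big)\le\|\Delta_J\|_1.$$

This proves (b).

If also $c_J=c'_J$, Eq. (4) says that $\ell_c(v)-g_c(v)$ strictly exceeds the same quantity for $c'$. This quantity is an integer in $[f_c-R,\,f_c+R+1]$, so it takes at most $2R+2$ values. Finally, if $c=c'$, Eq. (4) cannot hold for any $v$, which contradicts (a). ∎

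**Lemma 2 (Packing).** *Let $p,\alpha\in(0,1]$ and $d,Q>0$. Let $u_1,\dots,u_r$ be tables with entries in $[-1,1]$, and let $A_1,\dots,A_r\subseteq[n]^K$. Suppose the indices are partitioned into groups. Each group $G$ has a center $a_G$, also a table with entries in $[-1,1]$. Assume the following.*

1. *$\|a_G\|^2\le Q$, and $\|u_t-a_G\|\le\sqrt d/4$ for $t\in G$. Distinct groups satisfy $\|a_G-a_{G'}\|^2\ge d$.*
2. *If $t'<t$ lie in different groups, then $u_t(y)\le u_{t'}(y)+pd/(8n^2)$ for all $y\in A_t$.*
3. *$pd\ge2400\,n^4\ln(2r)$.*

*Then the sets $A_G=\bigcup_{t\in G}A_t$ satisfy*

$$\sum_G\mu(A_G)^{1+\alpha}\le28K\exp(2p^2Q/\alpha).$$

*Proof.* **The push.** Given a center $a$, define a distribution $\pi^k$ on the labels of variable $k$ by

$$\pi^k_i=\frac1n-\frac{a^k_i}{n^2}\quad(i\ge2),\qquad \pi^k_1=\frac1n+\frac1{n^2}\sum_{i\ge2}a^k_i.$$

From a structure $y$, obtain $y^+$ by resampling each variable from $\pi^k$ with probability $p$, independently. For any table $u$, let $\bar u$ be the mean of $u(\cdot)$ under $\mu$. Since $u^k_1=0$, we have

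$$\mathbb E\,u(y^+)=(1-p)\,u(y)+p\bar u-\frac p{n^2}\langle a,u\rangle.\tag{5}$$

**Almost disjoint targets.** For $t\in G$, define

$$Z_t(w)=u_t(w)-p\bar u_t+\frac p{n^2}\Big(\langle a_G,u_t\rangle-\tfrac12\|a_G\|^2\Big).$$

Note that $|Z_t(w)|\le3K$. Let $E_G$ be the set of structures $w$ for which some $t\in G$ satisfies $Z_t(w)\le Z_{t'}(w)-1$ for all $t'<t$ outside $G$.

Suppose $w$ lies in several of these sets, and choose one such $t$ for each. The corresponding values $Z_t(w)$ are pairwise at least 1 apart, so there are at most $6K+1$ of them. Hence

$$\sum_G\mu(E_G)\le7K.\tag{6}$$

**The push reaches the target.** Fix $t\in G$ and $y\in A_t$, and push $y$ using $a=a_G$. Let $t'<t$ belong to another group, with center $a'$. Put $D=\|a-a'\|$ and $X=pD^2/n^2$. By Eq. (5) and assumptions 1 and 2,

$$\begin{aligned}\mathbb E\big[Z_{t'}(y^+)-Z_t(y^+)\big]&=(1-p)\big(u_{t'}(y)-u_t(y)\big)+\frac p{n^2}\Big(\frac{D^2}2+\langle a'-a,\,u_{t'}-a'\rangle\Big)\\&\ge-\frac X8+\frac X4=\frac X8.\end{aligned}$$

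Up to an additive constant, this difference is $\Delta(y^+)$, where $\Delta=u_{t'}-u_t$ and $\|\Delta\|\le3D/2$. It is a sum of $K$ independent terms, each within 4 of its mean. Term $k$ changes from its value at $y$ with probability at most $p$, so its variance is at most $2p\|\Delta^k\|^2$. The total variance is thus at most $\frac92n^2X$.

Bernstein's inequality shows that the difference falls below $X/16$ with probability at most

$$\exp\Big(-\frac{(X/16)^2}{9n^2X+X/6}\Big)\le\exp\Big(-\frac X{2400n^2}\Big)\le\frac1{2r}.$$

The last step uses assumption 3, which also gives $X/16\ge1$. By a union bound over $t'$, we have $\Pr[y^+\in E_G]\ge1/2$ for every $y\in A_G$.

**The push nearly preserves measure.** Now draw $y$ from $\mu$. The density of $y^+$ with respect to $\mu$ is $\prod_k(1+\xi^k_{w^k})$, where $\xi^k_i=p(n\pi^k_i-1)$. Each $\xi^k$ has mean zero over the labels, and $|\xi^k_i|\le p\|a^k\|$.

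Let $\lambda=(1+\alpha)/\alpha$. By $1+x\le e^x$ and Hoeffding's lemma, the $\lambda$-th moment of the density is at most $\exp(\lambda^2p^2Q/2)$. Hölder's inequality gives

$$\tfrac12\mu(A_G)\le\Pr[y^+\in E_G]\le\mu(E_G)^{1/(1+\alpha)}\exp(\lambda p^2Q/2).$$

Raising this to the power $1+\alpha\le2$ yields $\mu(A_G)^{1+\alpha}\le4\mu(E_G)\exp(2p^2Q/\alpha)$. Summing over $G$ and using Eq. (6) completes the proof. ∎

We will also use a standard count, obtained by separating positive and negative parts:

$$\#\{z\in\mathbb Z^D:\|z\|_1\le x\}\le\binom{2D+\lfloor x\rfloor}{\lfloor x\rfloor}\le\Big(\frac{e(2D+x)}x\Big)^x.\tag{7}$$

## B Proof of Theorem 1

Let $L=\lceil20/\varepsilon\rceil$ and $\alpha=1/L$. Run Algorithm 1 with $\sigma=R^3s$ and $m=\lceil4\log\sigma\rceil$. Throughout, $\gamma$ is sufficiently small in terms of $n$ and $\varepsilon$. In particular,

$$2\le K\le R\le\sigma^\gamma,\qquad\log\sigma\le2\gamma K/W^4,\qquad m\le5\log\sigma\le K/2.$$

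We claim that there are fewer than $r=\lceil\sigma^{1+10\alpha}\rceil\le\sigma^2$ mistakes. The theorem follows from this claim. Eq. (3) then gives $O(n^K/s)$ steps per input, and $K^2\sigma^{1+10\alpha}\le s^{1+\varepsilon}$ bounds both the solver calls and the memory.

Suppose the claim fails. Among the first $r$ mistakes, let $\mathcal M$ be those with the most frequent optimal value. Then $|\mathcal M|\ge r/(2R+1)$.

**Forming groups.** Choose $\zeta\in(0,1]$, depending only on $n$ and $\alpha$, such that $(e(2n+\zeta)/\zeta)^{5\zeta}\le2^\alpha$. By Eq. (7), at most $\sigma^\alpha$ vectors in $\mathbb Z^{mn}$ have $\ell_1$ norm at most $\zeta m$.

Let $\rho_j=4^{j-L}\sqrt{\zeta K/2}$ for $j=0,\dots,L$. For $c\in\mathcal M$, let $N_j(c)$ be the number of members of $\mathcal M$ within distance $\rho_j$ of $c$. Since $1\le N_j(c)\le\sigma^2$, each $c$ has an index $j<L$ with

$$N_{j+1}(c)\le\sigma^{2\alpha}N_j(c).$$

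Fix an index $j$ that serves at least $|\mathcal M|/L$ members, and put $\rho=\rho_j$. Among those members, choose a maximal set of *centers* at pairwise distance more than $4\rho$.

The balls of radius $4\rho$ around the centers cover all those members. So the disjoint balls of radius $\rho$ contain at least $|\mathcal M|/(L\sigma^{2\alpha})$ members of $\mathcal M$ in total. These smaller balls are our groups.

**Choosing a block.** If $c$ is in the group with center $a$, integrality gives

$$\|c-a\|_1\le\|c-a\|^2\le\zeta K/2\le\zeta mb.$$

Hence some block $J$ has $\|(c-a)_J\|_1\le\zeta m$. Fix the block that serves the most members, keep only those members, and discard empty groups. The number that remain is

$$r'\ge\frac r{(2R+1)LK\sigma^{2\alpha}}.\tag{8}$$

**Counting within groups.** Let $A_G$ be the union of the sets $A_J(c)$ over $c\in G$. The members of $G$ have at most $\sigma^\alpha$ distinct restrictions $c_J$. By Lemma 1(a) and (c),

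$$\mu(A_G)\ge\frac{|G|}{(2R+2)\sigma^{1+\alpha}}\qquad\text{and}\qquad\mu(A_G)\ge\frac1\sigma.$$

Therefore

$$\sum_G\mu(A_G)^{1+\alpha}\ge\frac{r'}{(2R+2)\sigma^{1+2\alpha}}.\tag{9}$$

**Counting across groups.** Apply Lemma 2 to the remaining mistakes in order of arrival, after dividing all tables and centers by $W$. Use

$$d=16\rho^2/W^2,\qquad Q=Kn,\qquad p=7200\,n^4(\log\sigma)/d.$$

Since $\rho\ge\rho_0$, we have $p\le CW^2(\log\sigma)/K$, where $C$ depends only on $n$ and $\varepsilon$. For small $\gamma$, this gives $p\le1$ and

$$\frac{2p^2Q}\alpha\le\frac{4C^2n\gamma}\alpha\log\sigma\le\alpha\ln\sigma.$$

Assumption 1 holds by construction. Assumption 2 follows from Lemma 1(b), because

$$\|(c-c')_J\|_1/W\le2mn\le10n\log\sigma\le pd/(8n^2).$$

Assumption 3 holds because $\ln(2r')\le3\log\sigma$. So the left side of Eq. (9) is at most $28K\sigma^\alpha$. Combining this with Eqs. (8) and (9), we obtain

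$$r\le28LK^2(2R+2)^2\sigma^{1+5\alpha}.$$

Since $2\le K\le R\le\sigma^\gamma$, the right side is less than $\sigma^{1+10\alpha}$ for small $\gamma$. This is a contradiction. ∎

## C Proof of Theorem 2

Run Algorithm 1 with $\sigma=2^{2\eta^2K}$ and $m=\lceil\eta K\rceil$. The hypotheses give $\eta^2K\ge3$. For small $\gamma$, we thus have $m\le2\eta K\le K/2$ and $b\ge1/(4\eta)$. Set

$$p=\frac1{38400\,n^4},\qquad C=\frac{2^{16}n^5}{p^2},\qquad\tau=C\eta^2K.$$

Let $\Gamma$ be the number of vectors in $\mathbb Z^{Kn}$ with $\ell_1$ norm at most $\tau$. By Eq. (7), $\log\Gamma=O(\eta^2K\log(1/\eta))$.

Fix an optimal value, and consider only the mistakes that have this value.

**Claim.** *For any table $a$ and any $\rho>0$, the mistakes within distance $\rho$ of $a$ can be covered by at most $K\Gamma e^\tau$ balls of radius $\rho/2$ centered at mistakes.*

To prove the claim, write each such mistake as

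$$c=a+\frac\rho{\sqrt\tau}\,(z+u),$$

where the integer table $z$ is obtained by rounding $\sqrt\tau(c-a)/\rho$ toward zero. Then $u$ has entries in $[-1,1]$, $\|u\|^2\le\tau$, and $\|z\|_1\le\|z\|^2\le\tau$. Since $\|u\|_1\le\sqrt{Kn\tau}$, some block $J$ has

$$\|u_J\|_1\le4\eta\sqrt{Kn\tau}=4\tau\sqrt{n/C}=\frac{p\tau}{64n^2}.$$

Classify the mistakes by the pair $(z,J)$. There are at most $K\Gamma$ classes.

Suppose one class contains $r_0=\lfloor e^{4p^2\tau}/2\rfloor$ mistakes at pairwise distance more than $\rho/2$. Apply Lemma 2 to their tables $u$ and sets $A_J(c)$, in order of arrival. Make each table its own group and center, and take $d=\tau/4$, $Q=\tau$ and $\alpha=1$.

Assumption 1 is immediate. Within a class, $c-c'=(\rho/\sqrt\tau)(u-u')$. So Lemma 1(b) gives assumption 2, because $\|(u-u')_J\|_1\le p\tau/(32n^2)=pd/(8n^2)$. Assumption 3 holds by the choice of $p$ and $r_0$.

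Lemma 2 and Lemma 1(a) now give $r_0/\sigma^2\le28Ke^{2p^2\tau}$. As $r_0\ge e^{4p^2\tau}/4$, it follows that

$$e^{2p^2\tau}\le112K\sigma^2\le2^{8\eta^2K}.$$

This contradicts $p^2\tau=2^{16}n^5\eta^2K$. Hence, in each class, a maximal subset with pairwise distances above $\rho/2$ has fewer than $r_0\le e^\tau$ members. Balls of radius $\rho/2$ around them cover the class, which proves the claim.

All inputs lie within distance $2^B\sqrt{Kn}$ of the zero table. After $B+O(\log(1/\eta))$ applications of the claim, the radius is at most $\sqrt\tau$. A ball of this radius around an integer table contains at most $\Gamma$ integer tables, and by Lemma 1(c) each of them is a mistake at most once.

There are at most $2R+1$ optimal values, so the total number $r$ of mistakes satisfies

$$\log(r+1)=O\Big(\big(B+\log\tfrac1\eta\big)\,\eta^2K\log\tfrac1\eta\Big).$$

For $\eta\le\gamma/(B\log2B)$, the quantity $(B+\log\frac1\eta)\,\eta\log\frac1\eta$ tends to zero with $\gamma$, uniformly in $B$. So for small $\gamma$ we have $r+1\le2^{\eta K/2}$, and therefore $(r+1)\sigma\le n^m$ and $K^2r\le2^{\eta K}$. Eq. (3), together with $R^3\le2^{\eta^2K}$, gives the bound on steps. ∎

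## D Proof of Theorem 3

Let $s'=n^j$ be the largest power of $n$ that is at most $s/12$. Divide the structures into $s'$ cells according to their first $j$ labels. Each cell has $\Lambda=n^{K-j}$ members. Consider the $\Lambda^{s'}$ functions $\theta$ that make exactly one structure in each cell feasible.

For each cell, present the input that charges 1 for every disagreement with the cell's first $j$ labels. After normalization, this table has entries in $\{-1,0,1\}$. Its unique optimum is the feasible structure of that cell.

Let $T=\lfloor n^K/s\rfloor$, and make the algorithm evaluate each of its outputs. It then makes at most $s'(T+1)$ evaluations, and these include all $s'$ feasible structures.

We can replay the execution, and so recover $\theta$, from three pieces of data: the initial $M$ bits, the solver's replies, and the positions of the $s'$ evaluations that find a new feasible structure. Since $T+1\le2n^K/s\le\Lambda/6$, this gives

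$$\Lambda^{s'}\le2^Mn^{Kr}\binom{s'(T+1)}{s'}\le2^Mn^{Kr}\big(e(T+1)\big)^{s'}\le2^Mn^{Kr}(\Lambda/2)^{s'}.$$

Hence $M+rK\log n\ge s'\ge s/(12n)$. ∎

## E Proof of Theorem 4

Represent the statement $\theta_e\ge t$ by the pair $(t,0)$, and $\theta_e>t$ by $(t,1)$. Order such bounds lexicographically. A query with answer $e^*$ and minimum value $\lambda$ proves the bound $(\lambda-a_e,\mathbf 1[e<e^*])$ for each entry $e$ that it names.

The bound of a run on $e$ is the largest one proved by its queries, or $(-\infty,0)$ if there is none. It can be computed by replaying the run. Let $(t_e,\phi_e)$ be the largest bound on $e$ among the stored runs.

To answer a query, give each named entry the key $(t_e+a_e,\phi_e,e)$ if it is unread, and $(\theta_e+a_e,0,e)$ if it has been read. Repeatedly take the entry with the lexicographically smallest key. If it has been read, return it, and otherwise read it. Values that have been read are kept until the current input is finished.

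Reading an entry never lowers its key, so the returned entry is the correct answer $e^*$. An entry $e\ne e^*$ is read only if its key is below $(\lambda,0,e^*)$. In that case,

$$(t_e,\phi_e)<\big(\lambda-a_e,\ \mathbf 1[e<e^*]\big).$$

So, apart from at most $q$ answers, an entry is read only if the new run's bound on it strictly exceeds the bound of every stored run.

For (a), at most one of $r+1$ runs has the strictly largest bound on a given entry. By symmetry, the new run does so with probability at most $1/(r+1)$. Summing over the $N$ entries gives the result.

For (b), we use the following case of the theorem of Jiang et al. (2020). *If $N$ voters rank a finite set of candidates, then for every $r\ge1$ there is a set of at most $r$ candidates such that no candidate is preferred to all of them by more than $32N/r$ voters.* Take the entries as voters and the runs as candidates. Each entry ranks the runs by their bounds on it, breaking ties arbitrarily. Storing the resulting set of runs gives the result. ∎
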